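# A Duality Approach to (s,S) Inventory Centralization Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study retailers who pool their inventory in the classical continuous-review model with compound Poisson demand, a constant lead time, linear holding and backlogging costs, and a fixed ordering cost. Each coalition pays its optimal long-run average cost. We prove that the core is non-empty if the retailers are independent and each has a non-increasing density or probability mass function of demand sizes. The retailers may have different rates and size distributions, and the result extends to a class of correlated demands. The proof rests on a hidden convexity: for such demands, the $(s,S)$ problem is a convex program in the quantiles of the inventory position. When the sizes are continuous, this gives a core allocation in closed form. Some condition on the sizes is needed, since the core can be empty for independent Poisson retailers that each sell a fixed pack size. Finally, for arbitrary bounded sizes, there is an allocation under which no coalition gains more than the holding cost of one largest demand.

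Key Words: Inventory Centralization, Cooperative Game, $(s,S)$ Policy, Stochastic Programming.

## 1 Introduction

Retailers who share a stock point save in two ways. They need less safety stock (Eppen [6]), and they spread the fixed cost of each replenishment over more demand. The basic model containing both effects is the dynamic stochastic inventory model with a fixed ordering cost, in which an $(s,S)$ policy is optimal (Scarf [20], Iglehart [11]).

A pool of separately owned retailers is stable if its cost can be divided so that no group would pay less by running its own stock point. Such divisions form the core of a cooperative game. Core allocations are known to exist for each source of savings separately. In this paper, we ask whether they exist in the $(s,S)$ model, where the two interact.

The difficulty is that the optimal cost is the minimum of a ratio of renewal functionals. It is not convex in the policy parameters, and it depends on the whole distribution of a coalition's demand. The usual duality argument therefore does not apply directly.

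### 1.1 Closely related research

Cost allocation in continuous-review systems goes back to Gerchak and Gupta [7] and Hartman and Dror [9], who compare allocation rules for reorder point, fixed quantity policies. Klijn and Slikker [13] prove that a related consolidation game has a non-empty core when the demand processes are independent and identical.

More general existence results have been obtained by removing one feature of the model. With a single period, the game becomes the newsvendor game, whose core is non-empty (Hartman et al. [10], Müller et al. [16], Slikker et al. [22]). Chen and Zhang [3] derive this from stochastic programming duality, following Owen [18]. They also construct a core allocation when the ordering cost is concave, and Chen [2] treats more general quantity discounts. With deterministic demand, the core is non-empty in the economic order quantity model (Meca et al. [15]) and in lot-sizing models (van den Heuvel et al. [23], Chen and Zhang [4]). Without a fixed ordering cost, it is non-empty in several dynamic models of spare parts pooling (Karsten and Basten [12], Schlicher et al. [21]).

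The paper [3] is our starting point. To our knowledge, no earlier work decides whether the core is non-empty for heterogeneous retailers under optimal $(s,S)$ policies.

### 1.2 Our results and approach

All results concern compound Poisson demand, cost parameters common to the retailers, and the long-run average cost criterion.

- If demand sizes are *monotone* (Assumption 1), the game and all its subgames have non-empty cores, for every lead time and all positive cost parameters (Theorem 1). This covers any mix of independent Poisson, stuttering Poisson and negative binomial retailers. It also covers independent retailers with arbitrary non-increasing size densities, and a class of correlated demands.
- For monotone continuous sizes, a core allocation is given by an explicit formula that requires solving only the grand coalition's problem (Theorem 2).
- Without a condition on the sizes, the core can be empty, even for independent retailers and zero lead time (Theorem 3).
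- If the total size of each demand is at most $\bar x$, then under any correlation some allocation violates no coalition's constraint by more than $\bar x\,hp/(h+p)$. Here $h$ and $p$ are the holding and backlogging cost rates (Theorem 4).

The proof of Theorem 1 has three steps. First, we bound the ordering frequency from below by the rate at which demand carries the inventory position across any one level. Second, we construct a dual solution showing that this bound is exact for monotone sizes. Third, we index levels by their *rank* in the distribution of the inventory position. The problem then becomes a limit of stochastic linear programs in which the coalition appears only on the right-hand side, so the argument of [18, 3] applies.

Two ingredients come from elsewhere. The cycle function $W$ in Lemma 2 is standard in $(s,S)$ theory; see Zheng [24]. Convexity in quantile coordinates is the one-dimensional case of McCann's displacement convexity [14], and on the line it is known that an interaction kernel need only be convex on each side of the origin (see Blower [1]). Our convexity property differs from that of Sahin [19], who proves pseudoconvexity of the cost in $S-s$ when the renewal function is concave.

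Section 2 describes the model. Section 3 proves the existence theorem, and Section 4 gives the closed-form allocation. Section 5 treats general demand sizes, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Cooperative Games

Let $N=\{1,\dots,n\}$ be the set of retailers. We denote coalitions by $A\subseteq N$ and reserve $S$ for the order-up-to level. For $x\in\mathbb R^n$, write $x_A=\sum_{i\in A}x_i$. Let $\mathbf 1_A$ be the indicator vector of $A$. A cost game $(N,C)$ assigns a cost $C(A)$ to every coalition, with $C(\emptyset)=0$.

**Definition 1.** *The core of $(N,C)$ consists of the vectors $l\in\mathbb R^n$ with $l_N=C(N)$ and $l_A\le C(A)$ for all $A\subseteq N$.*

We use Owen's argument in the following form. Suppose $\Gamma:\mathbb R^n\to\mathbb R$ is sublinear, that is, convex and positively homogeneous. Then $\Gamma$ has a subgradient $l$ at $\mathbf 1_N$, and every such subgradient satisfies
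$$l_N=\Gamma(\mathbf 1_N),\qquad l_A\le\Gamma(\mathbf 1_A)\quad\text{for all }A\subseteq N. \tag{1}$$

### 2.2 The Inventory Model

Demand epochs form a Poisson process of rate $\lambda$. Each epoch brings an independent copy of a random vector $X\in\mathbb R^n_+$, where $X_i$ is the quantity demanded from retailer $i$ and $0<\mathrm E X_i<\infty$. Let $D(t)$ be the cumulative demand vector up to time $t$. Independent retailers correspond to the case in which $X$ has at most one non-zero coordinate.

A coalition serves its members from one stock. Each order costs $K>0$ and arrives after a lead time $L\ge0$. Shortages are backlogged. A net inventory of $x$ costs
$$g(x)=h x^+ + p\,(-x)^+$$
per unit time, where $h,p>0$. Let $D$ be a random vector distributed as $D(L)$. With the usual shift of costs by one lead time, an inventory position $y$ of coalition $A$ incurs cost at rate
$$G_A(y)=\mathrm E\,g(y-D_A).$$

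A policy is any non-anticipating ordering rule. It may be randomized and may use the demand history of all retailers. Let $Y_t$ be the inventory position, starting from zero, and let $O_t$ be the number of orders up to time $t$. The *$(s,S)$ game* is defined by
$$C(A)=\inf_{\text{policies}}\ \limsup_{t\to\infty}\frac1t\,\mathrm E\Big[\int_0^tG_A(Y_u)\,du+K O_t\Big].$$
We omit a linear purchase cost, which would only add a term that is additive over the retailers. The $(s,S)$ policy orders up to $S$ whenever the position is strictly below $s$.

### 2.3 Monotone Demand Sizes

**Assumption 1.** *There are a random vector $V\in\mathbb R^n_+$ with $V_N>0$ and an independent uniform variable $U$ on $(0,1)$ such that one of the following holds.*

- *Continuous case: $X=UV$.*
- *Integer case: $V$ is integer valued and, given $(U,V)$, the $X_i$ are independent binomial variables with parameters $(V_i,U)$.*

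The dependence among the coordinates of $V$ is arbitrary. We set $(\Lambda,\delta)=(\mathbb R,0)$ in the continuous case and $(\Lambda,\delta)=(\mathbb Z,1)$ in the integer case.

**Remark 1.** Independent retailers with non-increasing size densities on $(0,\infty)$ satisfy Assumption 1. Indeed, by Khinchine's theorem [5], a positive variable has a non-increasing density exactly when it is distributed as $U$ times an independent positive variable. Examples are exponential, hyperexponential and Lomax sizes, and sizes uniform on $(0,v)$.

**Remark 2.** Independent retailers with non-increasing mass functions on $\{1,2,\dots\}$ also satisfy Assumption 1. Suppose retailer $i$ receives demands of size $k$ at rate $a_k$, where $a_1\ge a_2\ge\cdots$. Let epochs with $V=v\mathbf 1_{\{i\}}$ occur at rate $(v+1)(a_v-a_{v+1})$. A binomial variable with parameters $(v,U)$ is uniform on $\{0,\dots,v\}$, so size $k\ge1$ occurs at rate $a_k$. Unit, geometric and logarithmic sizes give Poisson, stuttering Poisson and negative binomial demand, respectively.

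**Remark 3.** The assumption allows simultaneous demands. In the continuous case, it is the multivariate unimodality of Olshen and Savage [17] with index one. For example, a total quantity with a non-increasing density may be split among the retailers in arbitrary random proportions that are independent of the total.

## 3 Inventory Games with Monotone Demand Sizes

### 3.1 A level-crossing bound

For $w\in\mathbb R$, let
$$T_A(w)=\lambda\,\mathrm P(0\le w<X_A).$$
When the position is $y$, demand carries it from $[z,\infty)$ into $(-\infty,z)$ at rate $T_A(y-z)$. For an integrable random variable $Y$, define
$$\rho_A(Y)=\sup_{z\in\mathbb R}\mathrm E\,T_A(Y-z),\qquad c_A(Y)=\mathrm E\,G_A(Y)+K\rho_A(Y).$$
The following lemma does not need Assumption 1.

**Lemma 1.** *For every coalition $A$, $C(A)\ge\inf_Y c_A(Y)$.*

*Proof.* Fix a policy and a horizon $t$ over which its expected cost is finite. Let $Y$ be the position at an independent uniform time in $[0,t]$. It is integrable because $G_A$ grows linearly in both directions.

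The expected number of downward crossings of a level $z$ during $[0,t]$ is $t\,\mathrm E\,T_A(Y-z)$. An order must be placed between any two such crossings. Hence $\mathrm E\,O_t\ge t\rho_A(Y)-1$, and the average cost over $[0,t]$ is at least $c_A(Y)-K/t$. Let $t\to\infty$. $\square$

### 3.2 Dual of the inventory problem

Assumption 1 is in force for the rest of this section. In the continuous case, put $\kappa_A=T_A$. In the integer case, put
$$\kappa_A(w)=\int_0^1T_A(w+\theta)\,d\theta,$$
which is the linear interpolation of the values of $T_A$ at the integers. In both cases,
$$\mathrm E\,\kappa_A(Y-z)\le\rho_A(Y)\quad\text{for all }z\in\mathbb R. \tag{2}$$
Given $V$, the size $X_A$ is uniform on $[0,V_A]$ or on $\{0,\dots,V_A\}$. Therefore, with the convention $0/0=0$,
$$\kappa_A(w)=\lambda\,\mathrm E\,\frac{(V_A-w)^+}{V_A+\delta}\quad(w\ge0),\qquad \kappa_A(-w)=\delta\,\kappa_A(0)(1-w)^+\quad(w>0). \tag{3}$$
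In particular, $\kappa_A$ is continuous, convex and non-increasing on $[0,\infty)$.

A dual solution to the problem $\inf_Yc_N(Y)$ distributes the fixed cost $K$ over the levels $z$. The next lemma gives one with no duality gap. Its proof is in the Appendix.

**Lemma 2.** *There are $s\le S$ in $\Lambda$ and a random variable $Z$ with values in $\Lambda\cap[s,S]$ such that the $(s,S)$ policy is optimal for $N$ and*
$$\Psi(y):=G_N(y)+K\,\mathrm E\,\kappa_N(y-Z)\ \ge\ C(N)\quad\text{for all }y\in\mathbb R, \tag{4}$$
*with equality on $[s,S]$. For $y\in\Lambda$ with $y\le S$, we have $K\,\mathrm P(Z\le y)=W(y)$, where*
$$W(y)=\mathrm E\int_0^\infty\big(C(N)-G_N(y-D_N(t))\big)\,1\{y-D_N(t)\ge s\}\,dt. \tag{5}$$

### 3.3 Non-emptiness of the core

We now pass from levels to ranks. For $a\in\mathbb R^n$ and $w\ge0$, define
$$k^+(a,w)=\lambda\,\mathrm E\,\frac{(a^TV-w)^+}{V_N+\delta},\qquad k^-(a,w)=\delta\lambda\,\mathrm E\,\frac{(a^TV-V_Nw)^+}{V_N+\delta}.$$
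Both functions are finite and jointly sublinear in $(a,w)$. Since $V_A\le V_N$, equation (3) gives
$$k^+(\mathbf 1_A,w)\le\kappa_A(w),\qquad k^-(\mathbf 1_A,w)\le\kappa_A(-w). \tag{6}$$
For $A=N$ both are equalities, except for the second one at $w=0$ in the continuous case.

For a positive integer $m$, consider the program
$$
\begin{aligned}
\Gamma_m(a)=\inf\quad&\frac1m\sum_{j=1}^m\mathrm E\,g(y_j-a^TD)+K\rho\\
\text{s.t.}\quad&\frac1m\sum_{j'>j}k^+(a,y_{j'}-y_j)+\frac1m\sum_{j'<j}k^-(a,y_j-y_{j'})\le\rho,\qquad j=1,\dots,m,\\
&y_1\le y_2\le\dots\le y_m.
\end{aligned}\tag{7}
$$
The $y_j$ represent $m$ equally likely values of the inventory position, and $\rho$ represents the ordering frequency. Introducing a variable for each positive part turns (7) into a stochastic linear program in which $a$ occurs only on the right-hand side.

The feasible triples $(a,y,\rho)$ form a convex cone, on which the objective is non-negative and sublinear. The program is feasible for every $a$. Hence $\Gamma_m$ is a finite sublinear function on $\mathbb R^n$.

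**Lemma 3.** *For every coalition $A$, $\Gamma_m(\mathbf 1_A)\le C(A)$.*

*Proof.* Let $Y$ be integrable with quantile function $q$. Take $z=q(u)$ in (2). Since $q$ is non-decreasing, (6) gives, for every $u\in(0,1)$,
$$\int_u^1k^+\big(\mathbf 1_A,q(u')-q(u)\big)\,du'+\int_0^uk^-\big(\mathbf 1_A,q(u)-q(u')\big)\,du'\le\rho_A(Y). \tag{8}$$
Let $I_j=((j-1)/m,\,j/m)$, and let $y_j$ be the average of $q$ over $I_j$. Average (8) over $u\in I_j$ and discard the non-negative contribution of $u'\in I_j$. Then apply Jensen's inequality on each rectangle $I_j\times I_{j'}$. This shows that $(y,\rho_A(Y))$ is feasible for (7) with $a=\mathbf 1_A$.

Jensen's inequality also gives $\frac1m\sum_jG_A(y_j)\le\mathrm E\,G_A(Y)$. Thus $\Gamma_m(\mathbf 1_A)\le c_A(Y)$, and Lemma 1 completes the proof. $\square$

**Lemma 4.** $\Gamma_m(\mathbf 1_N)\ge C(N)-K\lambda/m$.

*Proof.* Let $(y,\rho)$ be feasible for (7) with $a=\mathbf 1_N$, and put $\Phi(z)=\frac1m\sum_j\kappa_N(y_j-z)$. We claim that
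$$\Phi(z)\le\rho+\lambda/m\quad\text{for all }z\in\mathbb R.$$

First let $z=y_j$, where $j$ is the smallest index with this value. By the equality cases of (6), $\Phi(z)$ is the left side of constraint $j$ plus $\kappa_N(0)/m$. Since $\kappa_N(0)\le\lambda$, the claim holds at these points.

In the continuous case, $\Phi(z)=0$ for $z>y_m$. For any other $z$, moving $z$ up to the nearest $y_j\ge z$ does not decrease $\Phi$.

In the integer case, $\kappa_N$ is convex on each of $(-\infty,0]$ and $[0,\infty)$, so $\Phi$ is convex on each $[y_j,y_{j+1}]$. Moreover, $\Phi$ is non-decreasing to the left of $y_1$ and non-increasing to the right of $y_m$. This proves the claim in both cases.

Averaging (4) over $y_1,\dots,y_m$ now gives
$$C(N)\le\frac1m\sum_jG_N(y_j)+K\,\mathrm E\,\Phi(Z)\le\frac1m\sum_jG_N(y_j)+K\rho+\frac{K\lambda}m.\qquad\square$$

**Theorem 1.** *Under Assumption 1, the $(s,S)$ game and all its subgames have non-empty cores. More precisely, let $l^m$ be any subgradient of $\Gamma_m$ at $\mathbf 1_N$. Then*
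$$l^m_A\le C(A)\quad\text{for all }A\subseteq N,\qquad l^m_N\ge C(N)-K\lambda/m.$$
*The sequence $(l^m)$ is bounded, and each of its limit points is in the core.*

*Proof.* The inequalities follow from (1) and Lemmas 3 and 4. They bound each coordinate of $l^m$ from above and the sum of the coordinates from below, so the sequence is bounded. Any limit point satisfies Definition 1. The subgame on a coalition $A$ again satisfies Assumption 1 once the epochs with $V_A=0$ are deleted. $\square$

In the integer case, Lemma 2 applied to each coalition gives an optimal policy with integer orders. Requiring integer orders therefore does not change the game.

## 4 A Closed-Form Core Allocation

In the continuous case, the limit in Theorem 1 can be avoided. Take $s$, $S$ and $Z$ from Lemma 2, and let $Y^*$ have the stationary distribution of the grand coalition's position under the $(s,S)$ policy. Let $Y^*$, $Z$, $D$ and $V$ be independent. Put $\pi=p$ if $D_N>Y^*$ and $\pi=-h$ otherwise, and define
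$$l_i=\mathrm E[\pi D_i]+K\lambda\,\mathrm E\Big[\frac{V_i}{V_N}\,1\{0<Y^*-Z<V_N\}\Big]. \tag{9}$$

**Theorem 2.** *In the continuous case of Assumption 1, the vector $l$ defined by (9) is in the core of the $(s,S)$ game.*

The first term of (9) is the newsvendor price of [3], applied to lead-time demand. The second is a charge for triggering orders. For independent retailers, it equals
$$K\,\mathrm E\big[\big(T_{\{i\}}(\Delta)-\Delta\, T_{\{i\}}'(\Delta)\big)1\{\Delta>0\}\big],\qquad\Delta=Y^*-Z.$$
Thus each retailer is charged the intercept of a tangent to its own crossing rate.

*Proof.* We first record the stationarity and optimality conditions for $N$, and then use them to bound $c_A(Y)$.

*Step 1: the grand coalition.* For $w>0$, let $f(w)=\lambda\,\mathrm E[1\{V_N>w\}/V_N]$, and put $f(w)=0$ for $w\le0$. Then $f/\lambda$ is the density of $X_N$.

The law of $Y^*$ is proportional to the occupation measure of $S-D_N(t)$ on $[s,S]$. It has an atom at $S$ and a density $\mu$ on $(s,S)$. The density is positive because $f$ is positive near $0$. Stationarity gives
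$$\mathrm E f(Y^*-z)=\lambda\mu(z)\quad\text{for almost every }z\in(s,S). \tag{10}$$

In the construction of Lemma 2, $s<S$ and $G_N(s)=C(N)$. Hence the integrand in (5) is Lipschitz in $y$, and $W$ is locally Lipschitz. So $Z$ has a density $b/K$, where $b=W'\ge0$ on $(s,S)$, $b=0$ elsewhere, and $b$ is bounded. The convolution
$$J(y)=\int f(y-z)b(z)\,dz$$
is bounded and continuous. Since $T_N(w)=\lambda-\int_0^wf$ for $w\ge0$,
$$\Psi(y)=G_N(y)+\int_s^y\big(\lambda b(x)-J(x)\big)\,dx\qquad(y\ge s).$$
As $\Psi$ is constant on $[s,S]$,
$$G_N'(y)=J(y)-\lambda b(y)\quad\text{for almost every }y\in(s,S). \tag{11}$$
It follows that the left derivative of $G_N$ at $S$ is at most $J(S)$. The right derivative is at least $J(S)$, because $\Psi\ge\Psi(S)$. Thus $J(S)$ is a subgradient of $G_N$ at $S$.

The only atom of $D_N$ is at $0$. We may therefore redefine $\pi$ on $\{D_N=Y^*\}$ to be any constant in $[-h,p]$ without changing (9). As this constant varies, $-\mathrm E[\pi\mid Y^*=S]$ runs through the subdifferential of $G_N$ at $S$. Choose the constant so that this quantity equals $J(S)$. For $y\ne0$ we have $-\mathrm E[\pi\mid Y^*=y]=G_N'(y)$. By (11) and $b(S)=0$, we conclude that
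$$-\mathrm E[\pi\mid Y^*]=J(Y^*)-\lambda b(Y^*)\quad\text{almost surely.} \tag{12}$$

*Step 2: an arbitrary coalition.* Fix $A$ and an integrable $Y$ with quantile function $q$. Realize $Y$ and $Y^*$ as the values of their quantile functions at one uniform variable, independent of $(Z,D,V)$. Let $F$ be the distribution function of $Y^*$, and put $\theta(z)=q(F(z))$ for $z\in(s,S)$. Almost surely, $Y=\theta(Y^*)$ on $\{Y^*<S\}$, and $Y\ge\theta(z)$ on $\{Y^*>z\}$.

Since $-h\le\pi\le p$,
$$\mathrm E\,G_A(Y)\ge\mathrm E[\pi D_A]-\mathrm E[\pi Y]. \tag{13}$$
For $z\in(s,S)$, the first inequality in (6) gives
$$\mathrm E\,T_A(Y-\theta(z))\ge\lambda\,\mathrm E\Big[\frac{V_A-Y+\theta(z)}{V_N}\,1\{0<Y^*-z<V_N\}\Big]. \tag{14}$$
The left side of (14) is at most $\rho_A(Y)$. Integrate (14) against $b(z)\,dz$, which has total mass $K$, and add (13). Using (10), we obtain
$$c_A(Y)\ge l_A-\mathrm E[\pi Y]-\mathrm E[J(Y^*)Y]+\lambda\int_s^Sb(z)\theta(z)\mu(z)\,dz.$$
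The last term equals $\lambda\,\mathrm E[b(Y^*)Y]$. All terms converge absolutely, since $b$ and $J$ are bounded and $Y$ is integrable.

Because $D$ is independent of $(Y,Y^*)$, equation (12) shows that the last three terms sum to zero. Hence $c_A(Y)\ge l_A$, and Lemma 1 gives $C(A)\ge l_A$.

*Step 3: efficiency.* Take $A=N$ and $Y=Y^*$. Then $\theta(z)=z$, and (13) and (14) are equalities. The same cancellation gives
$$l_N=\mathrm E\,G_N(Y^*)+K\,\mathrm E\,T_N(Y^*-Z)=\mathrm E\,\Psi(Y^*)=C(N).\qquad\square$$

## 5 Inventory Games with General Demand Sizes

### 5.1 A game with an empty core

The newsvendor game with a fixed ordering cost has a non-empty core for every non-negative demand distribution with finite mean [3]. The corresponding statement for the $(s,S)$ game is false.

**Theorem 3.** *There is an $(s,S)$ game with an empty core in which $L=0$, the retailers have independent Poisson arrivals, and each retailer has a single fixed integer demand size.*

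The proof is in the Appendix. In the example, a group of large retailers orders after every sale. These frequent orders let a small retailer top up its stock without paying the fixed cost. On its own, the group would save money by holding stock and ordering less often. That saving is smaller than the harm the change would do to the small retailer, but larger than the sum of the members' marginal contributions to the small retailer. No payment can then satisfy both the group and the coalitions that omit one of its members.

### 5.2 Approximate stability

For bounded sizes, the instability is limited by the cost of holding a single demand.

**Theorem 4.** *Suppose $X_N\le\bar x$ almost surely, with no other condition on the distribution of $X$. Then there is a vector $l$ with $l_N=C(N)$ and*
$$l_A\le C(A)+\frac{hp}{h+p}\,\bar x\quad\text{for all }A\subseteq N.$$

The error term does not depend on $n$, $K$, $L$ or $\lambda$.

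*Proof.* Let $d=\lambda\,\mathrm EX$ and $\eta=\bar xhp/(h+p)$. With $U$ uniform on $(0,1)$ and independent of $D$, define
$$\Gamma(a)=\inf_{y\in\mathbb R,\ Q>0}\Big\{\mathrm E\,g(y+QU-a^TD)+\frac{K(a^Td)^2}{d_NQ}\Big\}.$$
The expression in braces is non-negative and jointly sublinear in $(a,y,Q)$. Hence $\Gamma$ is finite and sublinear.

The grand coalition can wait until its position is at most $y$ and then order up to $y+QU$. From then on, it can order multiples of $Q$ to keep the position in $(y,y+Q]$. The position remains uniform on this interval, as in Hadley and Whitin [8], and the ordering frequency is at most $d_N/Q$. Thus $\Gamma(\mathbf 1_N)\ge C(N)$.

Now fix $A\neq\emptyset$ and an integrable $Y$. Let $\Xi$ be independent of $Y$, with density $T_A/d_A$ on $[0,\bar x]$. Put
$$Y'=Y-\Xi+\frac{p\bar x}{h+p}.$$
Then $g(Y'-Y)\le\eta$. Since $g$ is subadditive, $\mathrm E\,G_A(Y')\le\mathrm E\,G_A(Y)+\eta$.

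The density of $Y-\Xi$ at $z$ is $\mathrm E\,T_A(Y-z)/d_A$. It is at most $1/Q$, where $Q=d_A/\rho_A(Y)$. The quantile function of $Y'$ therefore has the form $y+Qu+e(u)$, with $e$ non-decreasing and of mean zero. Let $G_A'$ be the right derivative of $G_A$. By convexity,
$$\mathrm E\,G_A(Y')\ge\mathrm E\,G_A(y+QU)+\mathrm E[G_A'(y+QU)\,e(U)]\ge\mathrm E\,G_A(y+QU),$$
since two non-decreasing functions of $U$ have non-negative covariance.

Also, $Kd_A^2/(d_NQ)\le K\rho_A(Y)$. So $\Gamma(\mathbf 1_A)\le c_A(Y)+\eta$, and Lemma 1 gives $\Gamma(\mathbf 1_A)\le C(A)+\eta$. Take $l$ as in (1), and subtract $(\Gamma(\mathbf 1_N)-C(N))/n\ge0$ from each coordinate. $\square$

## 6 Concluding Remarks

We have shown that the duality approach to inventory centralization extends to the $(s,S)$ model when demand sizes are monotone. The fixed cost becomes a charge on the largest level-crossing rate, and this charge is convex once levels are indexed by rank. Theorem 3 shows that the distributional assumption cannot be dropped, although we do not claim that it is the weakest possible.

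Several questions remain. For integer sizes, our exact core allocation is a limit of dual solutions, and we do not have a closed form. We also do not know whether Theorem 1 extends to discounted costs, to general concave ordering costs, or to periodic review of the same demand processes.

## References

[1] Blower, G. (2004). Displacement convexity for the generalized orthogonal ensemble. *Journal of Statistical Physics*, 116:1359–1387.

[2] Chen, X. (2009). Inventory centralization games with price-dependent demand and quantity discount. *Operations Research*, 57(6):1394–1406.

[3] Chen, X. and Zhang, J. (2009). A stochastic programming duality approach to inventory centralization games. *Operations Research*, 57(4):840–851.

[4] Chen, X. and Zhang, J. (2016). Duality approaches to economic lot-sizing games. *Production and Operations Management*, 25(7):1203–1215.

[5] Dharmadhikari, S. and Joag-Dev, K. (1988). *Unimodality, Convexity, and Applications*. Academic Press.

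[6] Eppen, G.D. (1979). Effects of centralization on expected costs in a multi-location newsboy problem. *Management Science*, 25(5):498–501.

[7] Gerchak, Y. and Gupta, D. (1991). On apportioning costs to customers in centralized continuous review inventory systems. *Journal of Operations Management*, 10(4):546–551.

[8] Hadley, G. and Whitin, T.M. (1963). *Analysis of Inventory Systems*. Prentice-Hall.

[9] Hartman, B. and Dror, M. (1996). Cost allocation in continuous-review inventory models. *Naval Research Logistics*, 43:549–561.

[10] Hartman, B., Dror, M. and Shaked, M. (2000). Cores of inventory centralization games. *Games and Economic Behavior*, 31:26–49.

[11] Iglehart, D. (1963). Dynamic programming and stationary analysis of inventory problems. In *Multistage Inventory Models and Techniques*. Stanford University Press.

[12] Karsten, F. and Basten, R. (2014). Pooling of spare parts between multiple users: How to share the benefits? *European Journal of Operational Research*, 233:94–104.

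[13] Klijn, F. and Slikker, M. (2005). Distribution center consolidation games. *Operations Research Letters*, 33:285–288.

[14] McCann, R. (1997). A convexity principle for interacting gases. *Advances in Mathematics*, 128:153–179.

[15] Meca, A., Timmer, J., García-Jurado, I. and Borm, P. (2004). Inventory games. *European Journal of Operational Research*, 156:127–139.

[16] Müller, A., Scarsini, M. and Shaked, M. (2002). The newsvendor game has a nonempty core. *Games and Economic Behavior*, 38:118–126.

[17] Olshen, R. and Savage, L.J. (1970). A generalized unimodality. *Journal of Applied Probability*, 7:21–34.

[18] Owen, G. (1975). On the core of linear production games. *Mathematical Programming*, 9:358–370.

[19] Sahin, I. (1982). On the objective function behavior in (s,S) inventory models. *Operations Research*, 30(4):709–724.

[20] Scarf, H. (1960). The optimality of (S,s) policies in the dynamic inventory problem. In *Mathematical Methods in the Social Sciences*. Stanford University Press.

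[21] Schlicher, L., Slikker, M. and van Jaarsveld, W. (2018). Stable spare parts pooling for military weapon systems. arXiv:1811.08145.

[22] Slikker, M., Fransoo, J. and Wouters, M. (2005). Cooperation between multiple news-vendors with transshipments. *European Journal of Operational Research*, 167:370–380.

[23] Van den Heuvel, W., Borm, P. and Hamers, H. (2007). Economic lot-sizing games. *European Journal of Operational Research*, 176:1117–1130.

[24] Zheng, Y.-S. (1991). A simple proof for optimality of (s,S) policies in infinite-horizon inventory systems. *Journal of Applied Probability*, 28:802–810.

## Appendix: Proofs

Let $\varphi$ be a measurable, locally bounded function that vanishes on a left half-line. Define
$$R\varphi(y)=\mathrm E\int_0^\infty\varphi(y-D_N(t))\,dt.$$
The process $D_N$ spends finite expected time in every bounded set. By the standard renewal argument, $R\varphi$ is the only measurable, locally bounded function $W$ that vanishes on a left half-line and satisfies
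$$\lambda\,\mathrm E[W(y)-W(y-X_N)]=\varphi(y). \tag{15}$$
If $\varphi$ is non-decreasing up to a point, then so is $R\varphi$.

### Proof of Lemma 2

Until the last step, all functions are considered on $\Lambda$. The function $G=G_N$ is convex and tends to infinity in both directions. Let $y_0$ be a minimizer.

*Choice of the cost rate.* For $\gamma\ge G(y_0)$, define
$$\varphi_\gamma(y)=\begin{cases}(\gamma-G(y))^+,&y<y_0,\\ \gamma-G(y),&y\ge y_0,\end{cases}\qquad H(\gamma)=\sup_yR\varphi_\gamma(y).$$
By dominated convergence, $R\varphi_\gamma(y)$ is jointly continuous in $(\gamma,y)$. It vanishes to the left of the interval $\{G\le\gamma\}$. To the right of this interval $\varphi_\gamma<0$, so by the strong Markov property those values of $y$ do not affect the supremum. For bounded $\gamma$, the supremum may thus be taken over a fixed compact set, and $H$ is continuous.

We have $H(G(y_0))=0$ and $H(\gamma)\ge R\varphi_\gamma(y_0)\ge(\gamma-G(y_0))/\lambda$. Hence there is $\gamma>G(y_0)$ with $H(\gamma)=K$. Fix it, and put
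$$\varphi=\varphi_\gamma,\qquad W=R\varphi,\qquad s=\min\{y:G(y)\le\gamma\}.$$
Then $\varphi(y)=(\gamma-G(y))1\{y\ge s\}$. In the continuous case, $G(s)=\gamma$ and $s<y_0$.

*Choice of $S$ and $Z$.* Let $S$ be the supremum of the points $y$ such that $W$ is non-decreasing on $(-\infty,y]$. Since $\varphi$ is non-decreasing up to $y_0$, we have $S\ge y_0$. At every such point $y$, equation (15) gives $\varphi(y)\ge0$, so $S$ is finite. By continuity, $W$ is non-decreasing on $(-\infty,S]$.

Put $\overline W(y)=W(\min\{y,S\})$. It is the distribution function of a finite measure on $\Lambda\cap[s,S]$. Define
$$\Psi(y)=G(y)+\int\kappa_N(y-z)\,d\overline W(z).$$
Since $\kappa_N=T_N$ on $\Lambda$, Fubini's theorem gives
$$\Psi(y)=G(y)+\lambda\,\mathrm E[\overline W(y)-\overline W(y-X_N)]. \tag{16}$$
For $y\le S$, equations (15) and (16) give $\Psi=G+\varphi$. Thus $\Psi=\gamma$ on $[s,S]$, and $\Psi=G>\gamma$ below $s$. Subtracting (16) from (15), and using uniqueness in the renewal equation, we get
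$$W-\overline W=R\psi,\qquad\text{where }\psi(y)=(\gamma-\Psi(y))1\{y>S\}. \tag{17}$$

*Dual feasibility above $S$.* By (3), $\Psi$ is convex and continuous on $[S,\infty)$. Suppose $\Psi(y_1)<\gamma$ for some $y_1>S$. Let $y_2$ minimize $\Psi$ on $[S,y_1]$. Then $y_2>S$, and $\Psi$ is non-increasing on $[S,y_2]$.

Hence $\psi$ is non-decreasing on $(-\infty,y_2]$. By (17), so is $W$. This contradicts the definition of $S$. Therefore $\Psi\ge\gamma$ on $\Lambda$.

*Conclusion.* We now have $\psi\le0$, so (17) gives $W\le\overline W\le W(S)$. Thus $W(S)=H(\gamma)=K$. Let $Z$ have distribution function $\overline W/K$. In the integer case, $\Psi$ is linear between consecutive integers, so the inequality $\Psi\ge\gamma$ and the equality on $[s,S]$ extend to real $y$.

The number $W(S)$ equals $\gamma$ times the expected cycle length of the $(s,S)$ policy, minus its expected holding and backlogging cost per cycle. Since $W(S)=K$, the renewal reward theorem shows that this policy has average cost $\gamma$. So $C(N)\le\gamma$.

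Conversely, (2) gives $c_N(Y)\ge\mathrm E\,\Psi(Y)\ge\gamma$ for every integrable $Y$. By Lemma 1, $C(N)\ge\gamma$. $\square$

### Proof of Theorem 3

Let $M$ be a large integer. All limits below are taken as $M\to\infty$. Set
$$L=0,\qquad h=1,\qquad K=2.1M+1.71,\qquad p=2K,$$
and define $\varepsilon>0$ by $K\varepsilon^{31}=1/40$.

Retailer $0$ has unit demands at rate $\varepsilon$. Each retailer in $B=\{1,\dots,100\}$ has demands of size $M$ at rate $1/300$ and demands of size $2M$ at rate $2/300$. All streams are independent, and $N=\{0\}\cup B$.

We show that this game has an empty core for large $M$. Splitting each member of $B$ into two retailers, one for each size, then proves the theorem, because a core allocation of the split game would induce one of the original game.

Every vector $l$ satisfies $100\,l_N=l_B+\sum_{i\in B}l_{N\setminus\{i\}}$. A non-empty core therefore requires
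$$100\,C(N)\le C(B)+\sum_{i\in B}C(N\setminus\{i\}). \tag{18}$$

*Upper bounds.* The total arrival rate of $B$ is $1$. Suppose $B$ orders up to $jM$ whenever its position becomes negative. Let $\sigma_j$ be the cycle length, that is, the first time $D_B(t)>jM$. The mean cycle length $t_j$ and the average cost $\gamma_j$ are as follows.

| $j$ | $t_j$ | expected holding cost per cycle | $\gamma_j$ |
|---|---|---|---|
| 0 | $1$ | $0$ | $K$ |
| 1 | $4/3$ | $M$ | $3(K+M)/4$ |
| 2 | $19/9$ | $7M/3$ | $K-0.9$ |

In particular, $C(B)\le K-0.9$.

Let $N\setminus\{i\}$ order up to $30$ whenever its position becomes negative. A cycle ends at the first large demand or at the 31st unit demand, whichever comes first. Its mean length is $(1-\beta^{31})/0.99$, where $\beta=\varepsilon/(0.99+\varepsilon)$. Therefore
$$C(N\setminus\{i\})\le30+\frac{0.99K}{1-\beta^{31}}=0.99K+30+\frac{0.99^{-30}}{40}+o(1).$$
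Since $0.99^{-30}<1.352$, the right side of (18) is at most $100K+3002.48$ for large $M$.

*Lower bound.* Put $\gamma=K+30.0249$. We show that $C(N)\ge\gamma$ for large $M$. The left side of (18) is then at least $100K+3002.49$, so (18) fails.

On $\mathbb Z$, let $\varphi=(\gamma-g)^+$ and $W=R\varphi\ge0$. It suffices to prove $W\le K$. To see this, extend $W$ to $\mathbb R$ by linear interpolation. By (15),
$$g(y)+\lambda\,\mathrm E[W(y)-W(y-X_N)]\ge\gamma$$
at the integers, and hence everywhere. An order raises $W(Y_t)$ by at most $K$. Dynkin's formula then shows that every policy has expected cost at least $\gamma t-K$ over $[0,t]$.

For large $M$, we have $\gamma\le p$ and $\gamma<3M$. So $\varphi$ vanishes outside $[0,\gamma]$, and by the strong Markov property we need only consider $0\le y\le\gamma$. Write $y=jM+e$, where $j\in\{0,1,2\}$ and $0\le e<M$. Let $\sigma$ be the first time $D_N(t)>y$. Then $\sigma\le\sigma_j$, and
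$$W(y)=\mathrm E\int_0^\sigma\big(\gamma-y+D_N(t)\big)\,dt.$$

If the upper limit is replaced by $\sigma_j$, the expectation becomes $K+t_j(\gamma-e-\gamma_j)+O(\varepsilon)$. The error term is $\mathrm E\int_0^{\sigma_j}D_0(t)\,dt$ and does not depend on $e$.

On $[\sigma,\sigma_j)$, the integrand is at least $\gamma$. This interval contains every $t$ with $D_B(t)=jM$ and $D_0(t)>e$. Hence
$$W(y)-K\le t_j(\gamma-e-\gamma_j)-\gamma\,\omega_j(e)+O(\varepsilon), \tag{19}$$
where
$$\omega_j(e)=\int_0^\infty\mathrm P(D_B(t)=jM)\,\mathrm P(D_0(t)>e)\,dt.$$
We have $\mathrm P(D_B(t)=0)=\exp(-t)$ and $\mathrm P(D_B(t)=2M)=(2t/3+t^2/18)\exp(-t)$. For fixed $e$, dominated convergence gives
$$\omega_0(e)\sim\varepsilon^{e+1},\qquad \omega_2(e)\sim\frac{(e+2)(e+15)}{18}\,\varepsilon^{e+1}.$$

We check that the right side of (19) is negative for large $M$, uniformly in $y$.

Case 1: $j=1$. Here $\gamma-\gamma_1\to-\infty$.

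Case 2: $j\in\{0,2\}$ and $e\ge31$. Here $\gamma-e-\gamma_j\le30.9249-31<0$.

Case 3: $j\in\{0,2\}$ and $e\le29$. The first term of (19) is bounded, while $\gamma\,\omega_j(e)\ge\gamma\,\omega_j(29)\to\infty$.

Case 4: $j=0$ and $e=30$. The right side of (19) tends to $0.0249-1/40<0$.

Case 5: $j=2$ and $e=30$. The right side of (19) tends to $\frac{19}{9}(0.9249)-\frac{80}{40}<0$.

Thus $W\le K$ for large $M$, which completes the proof. $\square$
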